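# SPRA: Jointly Near-Optimal Rounds, Bits and Queries for Distributed Global Optimization of Hölder Objectives on Every Known Network

Claude

*Autonomous unpublished manuscript*

Abstract— **We study global minimization, to accuracy ϵ, of the average of $N$ non-convex objectives held by the agents of a network. The objectives lie in the unit ball of a Hölder class of fixed smoothness on a cube of fixed dimension. The agents know the static undirected graph and share random bits. Given a deadline, a bit budget for each link and a query budget for each agent, all at least one, we determine whether the problem can be solved, up to polylogarithmic factors in these resources. A Sampled Proxy and Routing Algorithm (SPRA) proves that two explicit conditions suffice. Lower bounds for arbitrary randomized algorithms prove that they are necessary. In particular, we obtain the round complexity on every connected graph at every bandwidth. For univariate Lipschitz objectives and links carrying $B$ bits per round, it is $\tilde\Theta(\sqrt N+1/(B\epsilon\sqrt N))$ on a square grid and $\tilde\Theta(1+1/(B\epsilon N^{3/2}))$ on a complete graph.**

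## I. Introduction

Agents that minimize the average of their objectives spend three resources: time, transmitted data and function evaluations. In sensor networks and learning systems these resources are unevenly available, since some links are slow and some objectives are expensive to evaluate.

For non-convex objectives, distributed gradient methods generally reach only stationary points, while annealing [3] gives asymptotic global guarantees. The algorithm CPCA of He, He, Chen and Guan [1] gives a finite-time global guarantee. It averages Chebyshev proxies of univariate Lipschitz objectives by consensus. Theorems 4 and 5 of [1] give accuracy ϵ with $O(N\log(N\log m/\epsilon))$ rounds and $O(m)$ queries per agent, where $m$ is the degree of the proxies. The later version [2] also exchanges whole coefficient vectors.

However, these counts hide the size of the messages. Although [1] describes $m$ as independent of ϵ, approximating $|x-1/2|$ within ϵ already requires $m=\Omega(1/\epsilon)$, by Bernstein's theorem [4]. CPCA then sends $\Omega(1/\epsilon)$ numbers over each link in each of at least $N$ rounds. This leaves open how much of the cost is necessary on a given network, and how the three resources can be traded against each other.

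Several lines of work bear on this question. Alistarh and Korhonen [5] prove a lower bound on total communication for non-convex Lipschitz objectives in the coordinator model. Tyurin [6] studies stochastic gradient methods under bandwidth constraints. Multilevel sampling, which reduces the number of evaluations, was developed for parametric integration by Heinrich and Sindambiwe [7], and a related scheme is used for one-shot federated learning in [8]. The closest results in form are the round bounds on every known topology of Chattopadhyay, Langberg, Li and Rudra [9], for problems such as set disjointness, and of Haeupler, Wajc and Zuzic [10], for problems such as minimum spanning tree. In an approximate average most inputs can be skipped, so we must also decide which agents to sample, and this decision interacts with routing.

SPRA makes both decisions from the same link prices. Our contributions are the following.

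1) We define *admissible* budgets by a condition on the network and a condition on the query limits. For Hölder objectives of any fixed smoothness and dimension, SPRA returns an ϵ-optimal value and point within every admissible budget, up to polylogarithmic factors (Theorems 4 and 5).
2) We prove that any budget within which some randomized algorithm succeeds is admissible, up to polylogarithmic factors (Theorem 8).
3) We deduce the round complexity at every bandwidth (Corollary 10). We also show that rounds and link budgets can conflict by a polynomial factor, whereas queries and communication cannot.

For bounded univariate Lipschitz objectives, SPRA needs only $\tilde O(D)$ rounds, $\tilde O(1/\epsilon)$ bits per link in total and $\tilde O(1+1/(\epsilon\sqrt N))$ queries per agent, where $D$ is the diameter. Unlike CPCA, it is randomized and uses knowledge of the graph and of the function class.

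Besides multilevel sampling, we borrow moving cuts [10], [11], ball carving [12], multiplicative weights for packing [13], random relays [14], random delays [15] and the planted-coordinate information argument of [16], [17]. The joint characterization and the construction in Lemma 3 are, to our knowledge, new.

Section II sets up the problem, Section III develops SPRA, and Section IV proves its accuracy, complexity and optimality. Section V treats particular networks, and Section VI concludes.

*Notations.* Constants $c,C$ and those in $O(\cdot)$ depend only on the smoothness $s$ and the dimension $d$, unless a graph family is specified. We write $L=\log_2(NT/\epsilon)$, where $T$ is the deadline. A tilde hides powers of $L$. The set of links leaving $S$ is $\partial S$.

## II. Preliminaries and Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a static, connected, undirected graph with $N\ge2$ agents and diameter $D$.

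### A. Communication Model

In each synchronous round, an agent may send a bit string to each neighbor. Silence and local computation are free.

**Assumption 1.** *The agents know $\mathcal G$ and all parameters, and they share random bits.*

The same assumption is made in [9]. With the unrestricted messages of [1], agents that know a bound on $N$ can draw random labels and obtain the graph and shared bits by flooding in $O(D)$ rounds. This setup does not involve the objectives and is not charged below.

A *budget* $(T,W,q)$ consists of an integer $T\ge1$ and reals $W_e\ge1$ and $q_i\ge1$. An algorithm *respects* it if, in every execution, it stops within $T$ rounds, link $e$ carries at most $W_e$ bits in total, and agent $i$ evaluates its objective at most $q_i$ times. We number the agents so that $q_1\le\dots\le q_N$.

### B. Piecewise Chebyshev Approximation

Fix $s>0$ and $X=[0,1]^d$, and let $n=\lceil s\rceil-1$. Let $\mathcal F$ consist of the functions on $X$ whose partial derivatives of orders $0,\dots,n$ are bounded by 1, and whose derivatives of order $n$ are $(s-n)$-Hölder with constant 1. Put
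$$\alpha=d/s,\qquad \gamma=\max\{\alpha/2,\ \alpha-1\}.$$
After rescaling, the setting of [1] is $s=d=\alpha=1$.

Level $j$ consists of the $2^{jd}$ dyadic cubes of side $2^{-j}$. For such a cube $Q$, let $I_Q$ denote interpolation, of degree $n$ in each variable, at the $\nu=(n+1)^d$ tensor Chebyshev nodes of $Q$. Its Lebesgue constant does not depend on $Q$. With $Q'$ the parent of $Q$, let $\Delta_Qg=(I_Qg-I_{Q'}g)|_Q$, and let $\Delta_Xg=I_Xg$.

Since $I_Q$ reproduces Taylor polynomials of degree $n$, there is a constant $A\ge1$ such that
$$\sup_Q|g-I_Qg|\le a_j,\qquad \sup_Q|\Delta_Qg|\le a_j,\qquad a_j:=A2^{-js}, \tag{1}$$
for all $g\in\mathcal F$. The *details* $\Delta_{\cdot}\,g$ of $Q$ and its ancestors sum to $I_Qg$ on $Q$.

### C. Problem Formulation

We consider
$$f^*=\min_{x\in X}f(x),\qquad f=\frac1N\sum_{i=1}^Nf_i, \tag{2}$$
where only agent $i$ can evaluate $f_i$.

**Assumption 2.** *Every $f_i$ belongs to $\mathcal F$, and $0<\epsilon\le1/4$.*

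An algorithm *solves* (2) if, on every such input, each agent outputs a value within ϵ of $f^*$ with probability at least $2/3$.

For $\ell:\mathcal E\to\{0,1,2,\dots\}$, let $\mathrm{dist}_\ell$ be the distance when link $e$ has length $1+\ell_e$. An *$(r,k)$-family* consists of $r\ge2$ disjoint sets $S_1,\dots,S_r$, each with at least $k>0$ agents. It is *$t$-separated* for $\ell$ if $\mathrm{dist}_\ell(S_i,S_j)>t$ whenever $i\ne j$. Put
$$\mu(r,k)=\Big(\frac{k\sqrt r}{N\epsilon}\Big)^{\alpha}.$$
For a family we have $rk\le N$, so $\mu(r,k)\le\epsilon^{-\alpha}$.

**Definition 1.** *A budget is admissible if*
$$\sum_eW_e\ell_e\ge T\,r\,\mu(r,k)\quad\text{for all $\ell$ and all $T$-separated $(r,k)$-families}, \tag{3}$$
$$q_i\ge i^{\gamma}/(N\epsilon)^{\alpha}\quad\text{for } i=1,\dots,N. \tag{4}$$

Taking $\ell=0$ shows that (3) implies $T\ge D$. Section V reduces (3) to ordinary cuts when $T\ge4N$.

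**Lemma 1.** *If an $(r,k)$-family is $t$-separated for $\ell$, then $\sum_e\ell_e\ge r(t-2D)/4$.*

*Proof.* The balls of radius $t/2$ around the sets are disjoint. From each set, follow a path of at most $D$ links toward another set, and stop on first leaving the ball. The sum of $\ell_e$ on this portion exceeds $t/2-D$. Each of its links has an endpoint in the ball, so a link belongs to at most two portions. □

## III. Algorithm Development

Throughout this section the budget is admissible. Let $J$ be the least integer with $a_J\le\epsilon/8$. Then $1\le J=O(L)$ and $2^{Jd}=O(\epsilon^{-\alpha})$. With $K=K_0L^2$ for a large constant $K_0$, define for $0\le j\le J$
$$\tau_j=\frac{N\epsilon}{Ka_j},\qquad \mu_j=\Big(\frac{\tau_j}{N\epsilon}\Big)^\alpha=\frac{2^{jd}}{(KA)^\alpha}. \tag{5}$$
Since $a_J>2^{-s}\epsilon/8$, a large $K_0$ ensures $\tau_j\le N/28$.

### A. Initialization: Construction of Plans

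A *plan* consists of a core $\mathcal C\subseteq\mathcal V$, a root $o\in\mathcal V$, and, for each $i\in\mathcal C$, a sampling probability $p_i$ and a walk $P_i$ from $i$ to $o$. Its *load* on link $e$ is
$$u_e=\min\Big\{1,\sum_{i\in\mathcal C:\ e\in P_i}p_i\Big\}.$$
This bounds the probability that some sampled agent's walk uses $e$. We build plans from the following covering property.

**Lemma 2.** *Let $r\ge2$, $k>0$ and $\sum_eW_e\ell_e<Tr\mu(r,k)$. There are fewer than $r$ centers such that all but at most $4rk$ agents are within $\mathrm{dist}_\ell$-distance $R=T(1+\log_2N)$ of a center.*

*Proof.* Start with all agents. Pick a remaining agent $v$, and let $U_j$ be the set of remaining agents within distance $jT$ of $v$, measured in the whole graph. Some $j\le\log_2N$ satisfies $|U_{j+1}|\le2|U_j|$. Call $U_j$ a kernel with center $v$, remove $U_{j+1}$, and repeat.

Distinct kernels are more than $T$ apart. By (3), no $r$ disjoint unions of kernels can each contain at least $k$ agents. Hence fewer than $r$ kernels have size at least $k$, and we take their centers.

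The other kernels contain fewer than $2rk$ agents in total. Otherwise they could be grouped greedily into $r$ unions with sizes in $[k,2k)$. The sets removed with these kernels therefore contain at most $4rk$ agents. □

**Lemma 3.** *Let $0<\tau\le N/28$ and $\mu=(\tau/(N\epsilon))^\alpha$. For any prices $y_e\ge0$ with $\sum_eW_ey_e=1$, one can construct a plan with the following properties, where all constants are absolute:*

*(a) $|\mathcal V\setminus\mathcal C|\le7\tau$, and each walk has at most $h=O(TL^2)$ links;*

*(b) $\min\{1,1/\tau\}\le p_i\le q_i/\mu$, and $\sum_{i:\,p_i<1}1/p_i=O(\tau^2L)$;*

*(c) $\sum_ey_eu_e=O(L^2/\mu)$.*

*Proof.* First, we select hubs at $g=\lceil\log_2N\rceil$ scales. For $t=1,\dots,g$, apply Lemma 2 with
$$r=2^t,\qquad k=\tau2^{-t/2},\qquad \ell^t_e=\lfloor2^{t-1}T\mu y_e\rfloor.$$
Its hypothesis holds because $\mu(r,k)=\mu$. Let $O_t$ be the uncovered set, so $|O_t|\le4\tau2^{t/2}$. Put $V_t=\mathcal V\setminus(O_1\cup\dots\cup O_t)$.

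For each center that covers an agent of $V_t$, choose one such agent as a *$t$-hub*. There are fewer than $2^t$ of them. Since $V_1\neq\emptyset$, there is exactly one 1-hub, which is the root $o$.

Each agent of $V_t$ has a path of $\mathrm{dist}_{\ell^t}$-length at most $2R$ to a $t$-hub. Call this path its *$t$-connector*. It has at most $2R$ links. Because $1+\ell^t_e\ge2^{t-1}T\mu y_e$, its total price is at most
$$\rho2^{-t},\qquad \rho=4(1+\log_2N)/\mu.$$

Next, we define the plan. Let $\mathcal C=\{i\in V_1:i>\tau\}$. For $i\in\mathcal C$, let $t(i)$ be the largest $t$ with $i\in V_t$, and set
$$p_i=\min\{1,\ 2^{t(i)/2}/\tau,\ i/\tau^2\}.$$
The walk $P_i$ follows the $t(i)$-connector of $i$, then the $(t(i)-1)$-connector of the hub just reached, and so on down to $o$. This is possible because $V_t\subseteq V_{t-1}$. Property (a) follows with $h=\lceil2Rg\rceil$, since $|O_1|<6\tau$.

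Let $\mathcal C_t=\{i\in\mathcal C:t(i)=t\}$. For $t<g$ we have $\mathcal C_t\subseteq O_{t+1}$, so $|\mathcal C_t|\le6\tau2^{t/2}$. Also $|\mathcal C_g|\le2^g$. Thus, for every $t$,
$$\sum_{i\in\mathcal C_t}p_i\le6\cdot2^t,\qquad\text{and}\qquad |\mathcal C_t|\le6\tau2^{t/2}\ \text{ if }2^{t/2}<\tau. \tag{6}$$

We now verify (b). The lower bound on $p_i$ follows from $i>\tau$. By (6),
$$\sum_{i:\,p_i<1}\frac1{p_i}\le6g\tau^2+\sum_{i\le N}\frac{\tau^2}{i}=O(\tau^2L).$$
By (4), $q_i/\mu\ge i^\gamma/\tau^\alpha$. The last expression equals $(i/\tau^2)^{\alpha/2}$ if $\alpha\le2$, and $(i/\tau^2)(i/\tau)^{\alpha-2}$ otherwise. In both cases it is at least $\min\{1,i/\tau^2\}\ge p_i$.

Finally, we verify (c). Charge load 1 to all links on the $(t-1)$-connectors of $t$-hubs, for $t\ge2$. Any other link of a walk lies on that walk's first connector. By (6),
$$\sum_ey_eu_e\le\sum_{t=2}^g2^t\rho2^{1-t}+\sum_{t=1}^g6\cdot2^t\rho2^{-t}\le8g\rho.\qquad\square$$

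Each cube receives its own plan. Links become more expensive as they are used.

**Algorithm 1** (Initialization, run identically by all agents). For each level $j$, set all $w_e=1$. Then, for each cube $Q$ of that level in turn:

1. Set $y_e=w_e/(W_e\sum_{e'}w_{e'})$.
2. Apply Lemma 3 with $\tau=\tau_j$ to obtain the plan $(\mathcal C_Q,o_Q,p^Q,P^Q)$, with loads $u^Q_e$.
3. Set $w_e\leftarrow w_e(1+u^Q_e/W_e)$.

Each update multiplies $\sum_ew_e$ by $1+\sum_ey_eu_e^Q=1+O(L^2/\mu_j)$. Since $1+x\ge2^x$ on $[0,1]$, we also have $\log_2w_e\ge\sum_Qu_e^Q/W_e$. Together with (5), this gives
$$\sum_{Q\text{ at level }j}u^Q_e\le W_e\big(\log_2|\mathcal E|+O(L^22^{jd}/\mu_j)\big)=O(L^{2\alpha+2}W_e). \tag{7}$$

### B. Iteration: Level-by-Level Estimation of the Proxy

Let $c_{i,Q}\in[-a_j,a_j]^\nu$ list the values of $\Delta_Qf_i$ at the nodes of $Q$. Computing it takes at most $2\nu$ queries. All random choices below are independent and use the shared bits.

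**Algorithm 2** (Iteration). For $j=0,\dots,J$, run two batches of jobs, each with one job per cube $Q$ of level $j$.

1. *Collection.* Include each $i\in\mathcal C_Q$ in a sample $Z_Q$ with probability $p_i^Q$. Each sampled agent computes $c_{i,Q}/(Np_i^Q)$ and rounds its entries to the nearest multiples of $\epsilon/(KN)$. These vectors are added along a breadth-first tree of $\bigcup_{i\in Z_Q}P_i^Q$ rooted at $o_Q$. Their sum is $\hat c_Q$, which is zero if $Z_Q$ is empty.
2. *Handover* (for $j\ge1$). Choose a relay $v$ uniformly from $\mathcal C_Q\cap\mathcal C_{Q'}$. The root $o_{Q'}$ sends the vectors $\hat c$ of $Q'$ and its ancestors to $o_Q$, along a simple path in $P_v^{Q'}\cup P_v^Q$.

By Lemma 3(a), $|\mathcal C_Q\cap\mathcal C_{Q'}|\ge N/2$. Thus the relay exists, and no agent has to receive the whole proxy.

### C. Finding Minima

Fix a grid of $\epsilon^{-O(1)}$ points that meets every cube of level $J$, and on which every function in $\mathcal F$ comes within $\epsilon/4$ of its minimum.

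**Algorithm 3** (Finding minima).

1. For each cube $Q$ of level $J$, the root $o_Q$ interpolates the vectors $\hat c$ of $Q$ and its ancestors at their respective nodes. It adds these polynomials to obtain $\hat f_Q$.
2. It minimizes $\hat f_Q$ over the grid points in $Q$, and rounds the value to the nearest multiple of $\epsilon/4$.
3. A pair $(\hat v,\hat x)$ of least value is selected along a breadth-first tree of $\mathcal G$ and broadcast.

### D. SPRA

SPRA runs Algorithms 1–3, with the jobs scheduled as in the proof of Theorem 5. All traffic and query counts depend only on the shared bits. If they would exceed the limits in that proof, the agents see this in advance and stop with failure.

## IV. Analysis of SPRA

### A. Accuracy of SPRA

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and the budget is admissible. With probability at least $1-\epsilon/(2N)$, the pair defined by Algorithms 1–3 satisfies $|\hat v-f^*|\le\epsilon$ and $f(\hat x)\le f^*+\epsilon$.*

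*Proof.* Fix a cube $Q$ of level $j$ and one entry of $\hat c_Q-N^{-1}\sum_ic_{i,Q}$. Rounding contributes at most $\epsilon/K$. Agents outside the core contribute at most $7\tau_ja_j/N=7\epsilon/K$. The remainder is
$$\frac{a_j}{N}\sum_{i\in\mathcal C_Q}\Big(\frac{\mathbf 1[i\in Z_Q]}{p_i^Q}-1\Big)x_i,\qquad\text{with fixed }|x_i|\le1.$$
Terms with $p_i^Q=1$ vanish. The other summands are independent and centered. By Lemma 3(b), they are bounded by $\tau_j$ and have total variance $O(\tau_j^2L)$.

Apply Bernstein's inequality and a union bound over the $O(\epsilon^{-\alpha})$ entries. With the stated probability, every sum is $O(\tau_jL)$, so every entry has error $O(L\epsilon/K)$. These constants do not depend on $K_0$.

Summing over $J+1$ levels and using the bounded Lebesgue constant gives $|\hat f_Q-I_Qf|=O(L^2\epsilon/K)$ on each finest cube. For large $K_0$ this is at most $\epsilon/8$. By (1), $|\hat f_Q-f|\le\epsilon/4$ there.

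Hence $|\hat v-f(\hat x)|\le3\epsilon/8$. A cube containing the best grid point gives $\hat v\le f^*+5\epsilon/8$. Both claims follow. □

### B. Complexity of SPRA

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and $(T,W,q)$ is admissible. SPRA uses*
$$O(L^{2\alpha+6}T)\text{ rounds},\qquad O(L^{2\alpha+5}W_e)\text{ bits on link }e,\qquad O(L^{2\alpha+1}q_i)\text{ queries at agent }i.$$
*Link $e$ carries at most $\lceil W_e/T\rceil$ bits per round. With probability at least $1-\epsilon/N$, all agents obtain the same pair $(\hat v,\hat x)$, with $|\hat v-f^*|\le\epsilon$ and $f(\hat x)\le f^*+\epsilon$.*

*Proof.* First, we bound expected usage. The collection job of $Q$ uses link $e$ with probability at most $u_e^Q$. A given agent is the relay with probability at most $2/N$, and all sampling probabilities are at least $1/N$. So the handover job uses $e$ with probability at most $2u_e^Q+2u_e^{Q'}$.

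Each parent has $2^d$ children. By (7), the expected number of jobs of a batch that use $e$ is therefore at most $\Gamma W_e$, for an integer $\Gamma=\Theta(L^{2\alpha+2})$. By Lemma 3(b) and (5), the expected number of samples containing agent $i$ is at most $\sum_j2^{jd}q_i/\mu_j=O(L^{2\alpha+1}q_i)$.

Next, we schedule a batch. Run alone, a job takes at most $2h$ steps and sends one packet over each of its links, at a predetermined step. Delay each job by an independent uniform number of steps in $\{1,\dots,\Gamma T\}$. The number of packets on $e$ in a given step is then a sum of independent indicators with mean at most $W_e/T$.

A sum of independent indicators with mean at most $b$ exceeds $6b+x$ with probability at most $2^{-x}$. A union bound over $(NT/\epsilon)^{O(1)}$ events shows that, with probability at least $1-\epsilon/(2N)$:

- each link $e$ carries $O(L\lceil W_e/T\rceil)$ packets per step;
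- each link $e$ carries $O(\Gamma W_e)$ packets per batch;
- each agent $i$ is sampled $O(L^{2\alpha+1}q_i)$ times.

These are the limits that SPRA checks.

Finally, we count bits. Partial sums are multiples of $\epsilon/(KN)$ of size $O(N)$, so they take $O(L)$ bits. A handover packet takes $O(L^2)$ bits. No addresses are needed, because the schedule is common knowledge. One step therefore takes $O(L^3)$ rounds at $\lceil W_e/T\rceil$ bits per round.

There are $O(L)$ batches of $\Gamma T+2h$ steps, which gives the stated bounds. Algorithm 3 adds $O(L)$ bits per link and $O(DL)=O(TL)$ rounds. Theorem 4 completes the proof. □

By Lemma 1, the budget $T=4D$, $W_e=8\epsilon^{-\alpha}$, $q_i=\max\{1,N^{\gamma-\alpha}\epsilon^{-\alpha}\}$ is admissible on every graph. Table I compares the resulting bounds with those of [1].

**TABLE I.** Univariate Lipschitz objectives, where $m=\Omega(1/\epsilon)$ in the worst case

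| | Rounds | Total data per link | Queries per agent |
|---|---|---|---|
| CPCA | $O(N\log(N\log m/\epsilon))$ | $\tilde O(Nm)$ reals | $O(m)$ |
| SPRA | $\tilde O(D)$ | $\tilde O(1/\epsilon)$ bits | $\tilde O(1+1/(\epsilon\sqrt N))$ |

### C. Optimality of SPRA

We first embed a discrete problem in (2). For $z_1,\dots,z_r\in\{-1,0,1\}^M$, put
$$Z(z)=\max\Big\{0,\ \max_{j\le M}\sum_{i\le r}z_{ij}\Big\}.$$

**Lemma 6.** *There is a constant $\mu_*$ with the following property. Take $r\ge1$ disjoint groups of $k$ agents, with $\mu=\mu(r,k)\ge\mu_*$. For some $M\in[\mu/\mu_*,\mu]$ there are functions $g_\zeta\in\mathcal F$, indexed by $\zeta\in\{-1,0,1\}^M$, such that:*

*(a) for each $x$, the value $g_\zeta(x)$ depends on at most one entry of $\zeta$;*

*(b) if the agents of group $i$ hold $g_{z_i}$ and all others hold $0$, an ϵ-accurate estimate of $f^*$ gives $Z(z)$ within $\sqrt r/10$.*

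*Proof.* Fix a smooth $\psi\ge0$ supported in $(0,1)^d$ with maximum 1. For an integer $b\ge1$ and $M=b^d$, let
$$g_\zeta(x)=-c_0b^{-s}\sum_{j\in\{0,\dots,b-1\}^d}\zeta_j\,\psi(bx-j).$$
The supports are disjoint, and derivatives of order $l\le n+1$ are $O(c_0b^{l-s})$. Hence $g_\zeta\in\mathcal F$ for a small constant $c_0\le1$.

In (b) we have $f^*=-(kc_0b^{-s}/N)Z(z)$. The choices $\mu_*=2^d(10/c_0)^\alpha$ and $b=\lfloor(c_0/10)^{1/s}\mu^{1/d}\rfloor$ give the claims. □

The next lemma uses the set disjointness theorem [18]: deciding whether two subsets of $\{1,\dots,M\}$ intersect requires $\Omega(M)$ bits of two-party communication, with shared randomness and any fixed error probability below $1/2$. The second case of its proof adapts [16], [17].

**Lemma 7.** *Let $r\ge2$ players share randomness $\omega$, and let player $i$ hold $z_i$. In each of $T_0$ rounds, each player publicly posts a possibly empty string over an alphabet of size $A_0\ge2$. A post depends on the player's input, on $\omega$ and on the posts of earlier rounds. Suppose that, on every input, at most $Y$ symbols are posted in expectation, and player 1 then estimates $Z(z)$ within $\sqrt r/10$ with probability at least $2/3$. Then*
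$$(1+Y)\log(T_0rA_0)\,\ln(100M)\ge c\,rM.$$

*Proof.* Suppose first that $r<72\ln(100M)$, and let $b=\lfloor r/2\rfloor$. Alice gives the indicator vector of her set to the first $b$ players. Bob gives his to the next $b$, and zero to any remaining player. Then $Z\le b$ if the sets are disjoint, and $Z=2b$ otherwise. Since $b>\sqrt r/5$, the estimate decides disjointness.

To simulate the players, each party announces the next round in which it would post if the other stayed silent. They jump to the earlier round, exchange its posts, and repeat. This costs $O((1+Y)\log(T_0rA_0))$ bits in expectation. Truncating at ten times this bound keeps the error at most $1/3+1/10$. The cost is therefore $\Omega(M)$, which proves this case.

Suppose now that $r\ge72\ln(100M)$. Put $t=\sqrt{2r\ln(100M)}$ and $\theta=3t/r\le1/2$. Under $\mathbb P_0$, let all $z_{ij}$ be independent uniform signs. Under $\mathbb P_j$, give the signs in column $j$ mean $\theta$ instead. Hoeffding's inequality gives $\mathbb P_0(Z>t)\le0.01$ and $\mathbb P_j(Z<2t)\le0.01$.

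Let $\Pi$ consist of $\omega$, all posts, and the bit recording whether the estimate exceeds $3t/2$. Its laws under $\mathbb P_0$ and $\mathbb P_j$ have total variation distance at least $0.3$. By Pinsker's inequality, their relative entropy is at least $0.18$.

For fixed $\omega$, the inputs producing a given $\Pi$ form a product set across the players. With $m_{ij}=\mathbb E_0[z_{ij}\mid\Pi]$, the likelihood ratio of $\Pi$ under $\mathbb P_j$ against $\mathbb P_0$ is therefore $\prod_i(1+\theta m_{ij})$. We have $\mathbb E_0m_{ij}=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. Hence
$$0.18\le-\sum_i\mathbb E_0\ln(1+\theta m_{ij})\le\theta^2\sum_i\mathbb E_0m_{ij}^2\le2\theta^2\sum_iI(z_{ij};\Pi),$$
where the last step is Pinsker's inequality again.

Sum over $j$. The entries are independent under $\mathbb P_0$, so
$$0.18M\le2\theta^2I(z;\Pi)\le2\theta^2H(\Pi\mid\omega).$$
Listing each posted symbol with its round and author shows that $H(\Pi\mid\omega)=O((1+Y)\log(T_0rA_0))$. Since $\theta^2=18\ln(100M)/r$, the claim follows. □

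**Theorem 8.** *Under Assumptions 1 and 2, if some randomized algorithm solves (2) and respects $(T,W,q)$, then $(8T,\,CL^2W,\,CL^2q)$ is admissible.*

*Proof.* First, we show $D\le2T$. Of two agents at distance $D$, one has at least $N/2$ agents at distance $D/2$ or more. Give those distant agents the constant objective $1$ in one instance and $-1$ in another, and give all others $0$. The two optimal values differ by at least 1. If $T<D/2$, the first agent cannot distinguish the instances.

Second, we prove (3). Take an $(r,k)$-family that is $8T$-separated for $\ell$. We may assume that each set has exactly $k$ agents. Put
$$Y=\frac1T\sum_eW_e\ell_e,\qquad \mu=\mu(r,k).$$
We must show $Y\ge cr\mu/L^2$. Lemma 1 and $W_e\ge1$ give $Y\ge r$, which suffices if $\mu<\mu_*$.

Otherwise, use the inputs of Lemma 6. We simulate the algorithm with $r$ players by a moving cut [10], [11] with a random offset. Include all of the algorithm's coins in the shared randomness. Draw a shared $\sigma$ uniformly from $\{0,\dots,T-1\}$, and let
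$$R_i(t)=\{v:\mathrm{dist}_\ell(v,S_i)\le t+\sigma\},\qquad 0\le t\le T.$$
These regions are disjoint for different $i$. In round $t+1$, player $i$ posts every bit sent from $R_i(t)$ to an agent outside $R_i(t+1)$. Each posted symbol consists of the bit and its directed link.

After round $t$, player $i$ knows the states of the agents in $R_i(t)$, and all players know the states outside $\bigcup_iR_i(t)$. This holds at $t=0$. For the induction step, consider a message whose sender's state is not known to all, so that the sender lies in some $R_i(t)$. Either the receiver lies in $R_i(t+1)$, and only player $i$ needs the message, or the message is posted. An empty message is recognized by the absence of symbols. Thus player 1 learns the output of an agent in $S_1$.

Let $e=\{u,v\}$. A message from $u$ to $v$ in round $t+1$ is posted only if
$$\mathrm{dist}_\ell(u,S_i)\le t+\sigma<\mathrm{dist}_\ell(u,S_i)+\ell_e$$
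for the unique $i$, if any, with $\mathrm{dist}_\ell(u,S_i)<2T$. This has probability at most $\ell_e/T$. The execution does not depend on $\sigma$, so at most $Y$ symbols are posted in expectation. Lemma 7 gives $YL^2\ge crM\ge cr\mu/\mu_*$, as required.

Third, we prove (4). Fix $i$. We may assume $q_i\le\epsilon^{-\alpha}$, since otherwise (4) holds for $i$. Agents $1,\dots,i$ make at most $iq_i$ queries together.

Suppose $\alpha\le2$ and $i\ge2$. Treat these agents as singleton groups, so that $\mu=\mu(i,1)=i^\gamma/(N\epsilon)^\alpha$. If $\mu<\mu_*$, then $q_i\ge1$ suffices. Otherwise, use the inputs of Lemma 6, and let all players simulate the whole network. At each query of one of these agents, its player posts the one relevant entry. Lemma 7 with $T_0=Y=\lfloor iq_i\rfloor$ gives $q_i\ge c\mu/L^2$.

Suppose instead that $\alpha>2$ or $i=1$. Treat these agents as one group, so that $\mu=\mu(1,i)=i^{\gamma+1}/(N\epsilon)^\alpha$. Again we may assume $\mu\ge\mu_*$. By Lemma 6, the algorithm distinguishes $z_1=0$ from each unit vector. On input $0$ it must therefore inspect each entry with probability at least $1/3$. Hence $iq_i\ge M/3\ge c\mu$. □

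**Remark 1.** Condition (3) involves only $(T,W)$, and (4) involves only $q$. Suppose one algorithm meets a communication budget and another meets a query budget. Theorems 5 and 8 show that SPRA meets both at once, up to polylogarithmic factors in $N$, $1/\epsilon$ and the two deadlines.

## V. Consequences for Particular Networks

Write $W(\partial S)=\sum_{e\in\partial S}W_e$, and consider the cut condition
$$\sum_{i=1}^rW(\partial S_i)\ge r\mu(r,k)\quad\text{for all $(r,k)$-families}. \tag{8}$$
Let $\phi=\min_U|\partial U|/\min\{\mathrm{vol}\,U,\mathrm{vol}(\mathcal V\setminus U)\}$ be the conductance, where $\mathrm{vol}$ is the sum of degrees.

**Proposition 9.** *Condition (3) implies (8). Conversely, (8) implies (3) for $(T,32W)$ if $T\ge4N$. When all $W_e$ are equal, $T\ge C\phi^{-1}\log N$ also suffices.*

*Proof.* For the first claim, take $\ell=T$ on $\bigcup_i\partial S_i$ and $\ell=0$ elsewhere.

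Conversely, take a $T$-separated family. For integers $0\le t\le T/2$, let $U_i(t)$ be the $\mathrm{dist}_\ell$-ball of radius $t$ around $S_i$. Balls around different sets are disjoint. Call $t$ *fast* for $i$ if links with $\ell_e=0$ carry at least half of $W(\partial U_i(t))$.

The ball grows at each fast time, so there are at most $N$ fast times. With equal $W_e$, its volume grows by at least $|\partial U_i(t)|/2$, so there are $O(\phi^{-1}\log N)$ of them. In either case, at least $T/4$ times are not fast.

A link with $\ell_e\ge1$ lies in $\partial U_i(t)$ for at most $2\ell_e$ values of $t$. Let $Y_i$ be the sum of $W_e\ell_e$ over links touching the largest ball around $S_i$. Averaging over the times that are not fast gives a $t_i$ with $W(\partial U_i(t_i))\le16Y_i/T$. Now apply (8) to the sets $U_i(t_i)$, and use $\sum_iY_i\le2\sum_eW_e\ell_e$. □

### A. Rounds at a Fixed Bandwidth

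For an integer $B\ge1$, let $T^*$ be the least number of rounds needed to solve (2) when each link carries at most $B$ bits per round. Let $\Lambda$ be the least $T$ for which (3) holds with all $W_e=BT$. Define
$$\Phi=\max_{(r,k)\text{-families}}\frac{r\,(k\sqrt r/N)^\alpha}{\sum_i|\partial S_i|}\le1.$$

**Corollary 10.** *Under Assumptions 1 and 2, for every connected graph and every $B$,*
$$\frac{c\,\Lambda}{\log^2(N/\epsilon)}\le T^*\le C\Lambda\log^{2\alpha+6}(N/\epsilon),$$
$$\max\Big\{D,\frac{\Phi}{B\epsilon^\alpha}\Big\}\le\Lambda\le C\Big(\min\Big\{N,\frac{\log N}{\phi}\Big\}+\frac{\Phi}{B\epsilon^\alpha}\Big).$$

*Proof.* The second line follows from Proposition 9 and $\Lambda\ge D$. It shows that $\Lambda$ is polynomial in $N/\epsilon$, so Theorem 5 gives the upper bound on $T^*$.

For an integer $\kappa\ge1$, a family that is $\kappa T$-separated for $\ell$ is $T$-separated for $\lfloor\ell/\kappa\rfloor$. Hence (3) for $(T,W)$ implies (3) for $(\kappa T,W)$. The proof of (3) in Theorem 8 does not use the query limits, and gives (3) for $(8T^*,CL^2BT^*)$. Taking $\kappa=\lceil CL^2\rceil$ yields $\Lambda\le8\kappa T^*$. □

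To evaluate $\Phi$, let $\bar d$ be the average degree. Suppose $|\partial U|\ge c\bar d\min\{|U|,N-|U|\}^\beta$ for all $U$. Since $r\le N/k$, we get $\Phi=O(N^{-\min\{\alpha/2,\beta\}}/\bar d)$. The family of all singletons and a balanced cut with $O(\bar dN^\beta)$ links, when one exists, give the matching lower bound.

Grids with equal sides in fixed dimension $\delta$ satisfy both conditions with $\beta=1-1/\delta$ [19]. Regular graphs with $\phi=\Omega(1)$ satisfy them with $\beta=1$. This gives Table II. On each of these graphs, CPCA needs $\Omega(N/(B\epsilon))$ rounds in the worst case, even at one bit per coefficient.

**TABLE II.** $T^*$ up to polylogarithmic factors

| Network | General $\alpha$ | Univariate Lipschitz |
|---|---|---|
| Path | $N+\epsilon^{-\alpha}/B$ | $N+1/(B\epsilon)$ |
| Grid, $\delta\ge2$ | $N^{1/\delta}+\epsilon^{-\alpha}N^{-\min\{\alpha/2,\,1-1/\delta\}}/B$ | $N^{1/\delta}+1/(B\epsilon\sqrt N)$ |
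| Regular expander of fixed degree | $1+\epsilon^{-\alpha}N^{-\min\{\alpha/2,\,1\}}/B$ | $1+1/(B\epsilon\sqrt N)$ |
| Complete graph | $1+\epsilon^{-\alpha}N^{-1-\min\{\alpha/2,\,1\}}/B$ | $1+1/(B\epsilon N^{3/2})$ |

### B. A Conflict Between Rounds and Link Budgets

Take two adjacent agents $u,v$, each with $b^5$ leaves. Join them also by $b$ disjoint paths with $b^3$ interior agents each. Then $N=\Theta(b^5)$. Let $\alpha=1$ and $\epsilon=N^{-2}$, and consider two assignments:

- $W^{(1)}$ is $C/\epsilon$ on $uv$, $Cb^{-3/2}/\epsilon$ on path links, and $Cb^{-5/2}/\epsilon$ on leaf links;
- $W^{(2)}$ is $C/(b\epsilon)$ on every link.

Both satisfy (8). If $r=2$ and $u,v$ lie in different sets, each boundary has weight at least $C/\epsilon$. Otherwise at least $r/3$ sets avoid $u$ and $v$, and one of two cases holds.

- At least $r/6$ of them contain $k/2$ or more leaves. Each has boundary weight $\Omega(Ckb^{-5/2}/\epsilon)$, while $\mu(r,k)\le kb^{-5/2}/\epsilon$.
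- At least $r/6$ of them contain $k/2$ or more path agents. Then $rk\le12b^4$, so $\mu(r,k)=O(\sqrt k\,b^{-3}/\epsilon)$. Each such set meets at least $\max\{1,k/(2b^3)\}\ge\sqrt{k/(2b^3)}$ paths, so its boundary weight is $\Omega(C\sqrt k\,b^{-3}/\epsilon)$.

By Proposition 9 and Theorem 5, the problem can be solved with link budgets summing to $\tilde O(N^{1/2}/\epsilon)$. It can also be solved in $\tilde O(N^{-1/5}/\epsilon)$ rounds at bandwidth 1.

No algorithm does both. Cut $uv$ and the link of smallest budget on each path. By Theorem 8 and (8), these budgets sum to $\tilde\Omega(1/\epsilon)$. An algorithm that fast sends only $\tilde O(N^{-1/5}/\epsilon)$ bits over $uv$. Its budgets on the paths must therefore sum to $\tilde\Omega(b^3/\epsilon)=\tilde\Omega(N^{3/5}/\epsilon)$.

## VI. Conclusion

For Hölder objectives on a known static undirected network with shared randomness, conditions (3) and (4) describe the feasible deadlines, link budgets and query budgets up to polylogarithmic factors, and SPRA attains them all. We have not optimized the logarithmic factors or the amount of local arithmetic. In particular, when messages are unrestricted and $D$ is of order $N$, SPRA improves on CPCA in data and queries but not in the round bound. Removing the logarithms, and attaining the same bounds on unknown, directed or time-varying graphs, remain open.

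## References

[1] Z. He, J. He, C. Chen, and X. Guan, "CPCA: A Chebyshev proxy and consensus based algorithm for general distributed optimization," in *Proc. American Control Conference*, 2020.

[2] Z. He, J. He, C. Chen, and X. Guan, "Distributed nonconvex optimization: Gradient-free iterations and ϵ-globally optimal solution," arXiv:2008.00252.

[3] B. Swenson, S. Kar, H. V. Poor, and J. M. F. Moura, "Annealing for distributed global optimization," arXiv:1903.07258.

[4] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.

[5] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222.

[6] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735.

[7] S. Heinrich and E. Sindambiwe, "Monte Carlo complexity of parametric integration," *Journal of Complexity*, vol. 15, 1999.

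[8] A. Sharifnassab, S. Salehkaleybar, and S. J. Golestani, "Order optimal bounds for one-shot federated learning over non-convex loss functions," arXiv:2108.08677.

[9] A. Chattopadhyay, M. Langberg, S. Li, and A. Rudra, "Tight network topology dependent bounds on rounds of communication," arXiv:1608.03313.

[10] B. Haeupler, D. Wajc, and G. Zuzic, "Universally-optimal distributed algorithms for known topologies," arXiv:2104.03932.

[11] A. Das Sarma *et al.*, "Distributed verification and hardness of distributed approximation," *SIAM Journal on Computing*, vol. 41, 2012.

[12] B. Awerbuch, "Complexity of network synchronization," *Journal of the ACM*, vol. 32, 1985.

[13] S. Plotkin, D. Shmoys, and É. Tardos, "Fast approximation algorithms for fractional packing and covering problems," *Mathematics of Operations Research*, vol. 20, 1995.

[14] L. G. Valiant, "A scheme for fast parallel communication," *SIAM Journal on Computing*, vol. 11, 1982.

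[15] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

[16] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," in *Advances in Neural Information Processing Systems*, 2014.

[17] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *Proc. STOC*, 2016.

[18] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM Journal on Discrete Mathematics*, vol. 5, 1992.

[19] B. Bollobás and I. Leader, "Edge-isoperimetric inequalities in the grid," *Combinatorica*, vol. 11, 1991.
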